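# How Many Backward Sweeps Replace a Forward Simulation? Minimax Rates for Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Shen and Weng (2019) simulates the dates of a control problem once, from last to first. We determine how far its error bound can be improved by any method that makes $p$ such backward sweeps, with $M$ adaptive simulator calls in all. The horizon $T$ and the finite action set are fixed, rewards are bounded, and each date has its own black-box simulator. If the continuation functions are $s$-Hölder on $[0,1]^r$ and $p<T$, the minimax error for the optimal value is, up to logarithmic factors,
$$M^{-\min\{\kappa_p,\,1/2\}},\qquad \kappa_p=\frac sr\Big[1-\Big(\frac{2s}{2s+r}\Big)^p\Big].$$
For $p\ge T$ the exponent is $1/2$. If instead the continuation functions lie in a piecewise polynomial sieve with $J\le M$ cells, the rate for $p<T$ is $(J/M)^{p/2}+M^{-1/2}$. With at least two actions and $p\le T-2$, the latter rate persists even when the uniform sampling distribution covers every policy.

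## 1 Introduction

Least-Squares Monte Carlo methods, such as that of Longstaff and Schwartz (2001), simulate a state process forward and estimate continuation functions backward. In a control problem the forward step depends on actions that have not yet been computed. Shen and Weng (2019) remove that step. Their Backward Simulation and Backward Updating (BSBU) algorithm draws post-action values from an artificial distribution, simulates one transition from each, and runs a sieve regression. For a fixed horizon, their Theorem 2 states an error of order $\sqrt{J/M}+\rho_J$, where $J$ is the size of the sieve and $\rho_J$ its approximation error. If $\rho_J\asymp J^{-s/r}$, the best $J$ gives the regression rate $M^{-s/(2s+r)}$ of Stone (1982).

Forward simulation can do much better at a single initial state. Sparse sampling has a cost that is independent of the state space (Kearns et al., 2002). Nested versions of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008) nearly attain $M^{-1/2}$ at fixed depth; see Syed and Wang (2023) and Sun et al. (2026). These methods visit the dates in increasing order, which amounts to $T$ backward sweeps. This paper studies the range between one sweep and $T$ sweeps.

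The lower bounds we know of address other restrictions. Weisz et al. (2021) prove bounds that are exponential in the horizon or the number of features, and Javeed and Milz (2026) study sampling error under time refinement. Closest in spirit are Zanette (2021) and Johnson et al. (2024). They separate batch from adaptive data collection in discounted problems with linear features, as the dimension grows. A sweep differs from a batch because every call may depend on all previous answers, and only the order of the dates is restricted. We are not aware of earlier minimax rates under this restriction for $1<p<T$.

The paper makes three contributions. Firstly, we prove lower bounds for every number of sweeps, valid for all artificial distributions and all estimators. Secondly, we match them up to logarithmic factors, for Hölder classes and for piecewise polynomial sieves. Thirdly, we show that poor coverage does not explain the sieve lower bound. For $p\le T-2$, one binary decision produces it in models where all post-action values after date 0 have density at most 4.

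Several ingredients are borrowed. The sweep-by-sweep argument follows the pattern of pointer chasing (Nisan and Wigderson, 1993), although here the budget is large enough to visit every cell. The third result uses the fuzzy-hypothesis approach to nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011), with an oscillating perturbation as in deconvolution (Carroll and Hall, 1988). Our estimator is a nested multilevel estimator, to which we add a schedule for generating its samples. Without coverage, the case $p=1$ reflects the known fact that adaptive designs do not improve Hölder regression (Castro et al., 2005). Exponents that converge geometrically in the number of rounds also occur in batched bandits (Perchet et al., 2016).

Section 2 sets up the problem. Section 3 states the results and the algorithm, Section 4 draws consequences, and Section 5 concludes. The proofs are in Appendix A.

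## 2 Basic Framework and Motivations

### 2.1 Stochastic Optimal Control Model

The initial state $X_0$ is fixed. At each date $t=0,\dots,T-1$, the decision maker picks $a\in\{1,\dots,A\}$, receives $f_t(X_t,a)$, and moves to the post-action value $X_{t^+}=K_t(X_t,a)\in[0,1]^r$. The next state is $X_{t+1}=H_t(X_{t^+},\varepsilon_{t+1})$, where the innovations are independent. The terminal reward is $f_T(X_T)$. All rewards lie in $[-1,1]$ and include any discounting. The Bellman equation is $V_T=f_T$ and
$$C_t(k)=\mathbb E\,V_{t+1}\big(H_t(k,\varepsilon_{t+1})\big),\qquad V_t(x)=\max_a\big\{f_t(x,a)+C_t(K_t(x,a))\big\}.$$
The target is $V_0:=V_0(X_0)$. We consider two classes of models.

**Assumption 1 (class $\mathcal M_s$).** Let $s>0$ and $\nu=\lceil s\rceil-1$. The derivatives of each $C_t$ of orders $0,\dots,\nu$ are bounded by 1. Those of order $\nu$ are $(s-\nu)$-Hölder with constant 1.

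**Assumption 2 (class $\mathcal M_{J,\rho}$).** Let $J$ be a power of $2^r$, and divide $[0,1]^r$ into $J$ equal cubes. Each $C_t$ is within $\rho$, in supremum norm, of a function that is a polynomial of degree at most $\nu$ on each cube.

The next condition is used only to strengthen lower bounds.

**Assumption 3 (coverage).** Under every policy:

1. if the post-action value at some date is drawn uniformly, all later post-action values have density at most 4;
2. starting from $X_0$, the post-action values at dates $t\ge1$ have density at most 4.

Part 1 corresponds to the eigenvalue condition that Shen and Weng impose on their matrices $\Psi_t$. With one action it bounds $\Psi_t$ by four times the Gram matrix, for every basis. With $A$ actions and normalized cube indicators it gives $\lambda_{\max}(\Psi_t)\le4A^2$.

### 2.2 Backward Sweeps

A *call* $(t,k)$ returns a fresh draw of $H_t(k,\varepsilon_{t+1})$. A scheme knows $X_0$, the $f_t$ and the $K_t$, and learns about the transitions only through calls. It cannot reuse an innovation. The transitions at different dates may be unrelated.

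**Definition 1.** A *$p$-sweep scheme* makes at most $M$ calls $(t_1,k_1),(t_2,k_2),\dots$, with $t_{i+1}>t_i$ for at most $p-1$ indices $i$. Each such increase starts a new sweep. Every call, and the final estimate $\widehat V$, may depend on all previous answers and on a random seed.

BSBU is a one-sweep scheme. Our $M$ counts all calls, which changes the sample size of Shen and Weng by the fixed factor $T$. Define
$$\mathcal R_p(\mathcal M)=\inf_{p\text{-sweep schemes}}\ \sup_{\text{models in }\mathcal M}\big(\mathbb E|\widehat V-V_0|^2\big)^{1/2}.$$

The parameters $T,A,r,s,\nu,p$ are fixed, and constants $c,C>0$ depend only on them. Put $\Lambda=\log M$. We write $a\lessapprox b$ if $a\le\Lambda^Cb$ for all $M\ge C$, and $a\approx b$ if also $b\lessapprox a$.

### 2.3 Motivations

**(Q1)** Can a better artificial distribution or regression method improve the one-sweep rate?

**(Q2)** How much does each further sweep gain?

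**(Q3)** Do coverage or shape restrictions remove the obstacle?

## 3 Main Results

### 3.1 Minimax Rates

Put $\gamma=r/(2s)$. The exponents in the abstract satisfy
$$\kappa_0=0,\qquad (1+\gamma)\,2\kappa_u=1+2\kappa_{u-1}.\tag{1}$$

**Theorem 1 (Smooth Models).** *For all $A,T,p\ge1$,*
$$\mathcal R_p(\mathcal M_s)\approx\begin{cases}M^{-\min\{\kappa_p,1/2\}},&p<T,\\ M^{-1/2},&p\ge T.\end{cases}$$
*The lower bounds hold within the models satisfying Assumption 3(1).*

**Theorem 2 (Sieve Models).** *Let $J\le M$. For all $A,T,p\ge1$ and $\rho\ge0$,*
$$\mathcal R_p(\mathcal M_{J,\rho})\lessapprox (J/M)^{p/2}+M^{-1/2}+\rho .$$
*If $p<T$, then*
$$\mathcal R_p(\mathcal M_{J,0})\approx (J/M)^{p/2}+M^{-1/2},$$
*and the lower bound holds within the models satisfying Assumption 3(1).*

In the models behind these lower bounds, the process started at $X_0$ enters a small unknown region. The next theorem excludes that possibility. The superscript "cov" restricts a class to models satisfying both parts of Assumption 3.

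**Theorem 3 (Covered Models).** *Let $A\ge2$, $1\le p\le T-2$ and $J\le M$. Then*
$$\mathcal R_p(\mathcal M_{J,0}^{\rm cov})\approx(J/M)^{p/2}+M^{-1/2},\qquad \mathcal R_p(\mathcal M_s^{\rm cov})\gtrapprox M^{-\min\{ps/(2s+r),\,1/2\}} .$$
*In particular, $\mathcal R_1(\mathcal M_s^{\rm cov})\approx M^{-s/(2s+r)}$ when $A\ge2$ and $T\ge3$.*

The mechanism can be seen in the sieve class with $p=2$. Let $n=M/J$. Give each cell at the last date an unknown value of size $n^{-1/2}$. Let each cell at the preceding date lead to somewhat more than $n$ of these cells. The first sweep learns too late which of the earlier cells matter, so it sees only some of their successors. The second sweep finds the remaining successors, but only after it has left the last date. An average of about $n$ unresolved values, of size $1/n$, remains.

### 3.2 A Multi-Sweep Algorithm

For each level $\ell=0,\dots,L$, let $\mathcal D_\ell$ divide $[0,1]^r$ into $J_\ell$ equal cubes. Under Assumption 1, $J_\ell$ is the largest power of $2^r$ not exceeding $2^{\gamma\ell}$. Under Assumption 2, $J_\ell=J$.

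For a cube $I$, let $\Gamma_I(k,z)$ be the kernel of the orthogonal projection onto polynomials of degree at most $\nu$, under the uniform probability on $I$. By scaling, $|\Gamma_I|\le C$.

To each triple $(t,\ell,I)$ with $I\in\mathcal D_\ell$, attach a list of $2^\ell$ entries $(Z_i,Y_i)$. Here $Z_i$ is uniform on $I$, and $Y_i$ is the answer to the call $(t,Z_i)$. All entries of all lists are independent. Set $\widehat V_t^{-1}=0$, and $\widehat V_T^\ell=f_T$ for $\ell\ge0$. For $k\in I$ define
$$\widehat C_t^\ell(k)=\sum_{h=0}^{\ell}2^{h-\ell}\sum_{i\le2^{\ell-h}}\Gamma_I(k,Z_i)\,\big(\widehat V_{t+1}^{h}-\widehat V_{t+1}^{h-1}\big)(Y_i),\tag{2}$$
$$\widehat V_t^\ell(x)=\max_a\big\{f_t(x,a)+\widehat C_t^\ell(K_t(x,a))\big\}.$$

An entry is *needed* if the recursive evaluation of $\widehat V_0^L(X_0)$ uses it. Only part of the lists is ever generated. Put $M_1=M/\Lambda^2$.

1. **Stocking.** In the first sweep, generate the entries with $i\le M_1/J_\ell$ in every list. Call these entries *stocked*.
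2. **Completion.** In each further sweep, generate every missing entry that the available entries show to be needed.
3. **Evaluation.** Return $\widehat V_0^L(X_0)$.

An unstocked entry has a large index, so (2) requires little accuracy at its successor. This limits the number of unstocked entries along any branch of the recursion, and hence the number of sweeps. The value of $L$ is given in Appendix A.1.

## 4 Applications

### 4.1 The Number of Sweeps

The inequality $\kappa_p\ge1/2$ is equivalent to $(1+\gamma)^{-p}\le1-\gamma$. Theorem 1 therefore gives the following.

**Corollary 1.** *The least $p$ for which $\mathcal R_p(\mathcal M_s)\approx M^{-1/2}$ is $T$ if $s\le r/2$. If $s>r/2$, it is*
$$\min\Big\{T,\ \Big\lceil\frac{-\log(1-\gamma)}{\log(1+\gamma)}\Big\rceil\Big\}.$$

The table lists the exponent of the minimax error for $T\ge4$.

| $(r,s)$ | 1 sweep | 2 sweeps | 3 sweeps | $T$ sweeps |
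|---|---|---|---|---|
| $(1,1)$ | $1/3$ | $1/2$ | $1/2$ | $1/2$ |
| $(3,2)$ | $2/7$ | $22/49$ | $1/2$ | $1/2$ |
| $(2,1)$ | $1/4$ | $3/8$ | $7/16$ | $1/2$ |
| $(4,1)$ | $1/6$ | $2/9$ | $13/54$ | $1/2$ |

### 4.2 Shape Restrictions

Shen and Weng build known shape properties into their regression. Such knowledge does not change the exponents.

**Corollary 2.** *For $s\ge1$, the lower bounds for $\mathcal M_s$ and $\mathcal M_s^{\rm cov}$ in Theorems 1 and 3 remain valid if every $C_t$ must be increasing in each coordinate. For $s\ge2$, convexity may be required as well.*

## 5 Conclusion

For a fixed horizon and black-box transitions, the term $\sqrt{J/M}$ in the BSBU bound is optimal up to logarithms among all one-sweep schemes. When $T\ge3$ and $A\ge2$, this remains true under full coverage. Further sweeps improve the rate, by the amounts given in Theorems 1 and 2.

We have not optimized the logarithmic factors or the dependence on $T$. Under full coverage, our bounds do not match in general for $p=T-1$, or for Hölder classes with $2\le p\le T-2$.

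## Appendix A. Proofs of Statements

Throughout, $M$ is large. The symbols $o(\cdot)$, $O(\cdot)$ and $O_{\mathbb P}(\cdot)$ are uniform in $J$ and in the scheme. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

### A.1 Proof of the Upper Bounds

#### A.1.1 Preliminary

**Lemma 1.** *Suppose Assumption 1 holds, or Assumption 2 holds with $\rho\le2^{-L/2}$. Then*
$$\|\widehat V_0^L(X_0)-V_0\|_{L^2}\le C(L+1)^T2^{-L/2},$$
*and at most $C(L+1)^T2^L$ entries are needed.*

*Proof.* In both cases $C_t$ is within $C2^{-\ell/2}$ of a polynomial on each $I\in\mathcal D_\ell$. Since $\Gamma_I$ is bounded and reproduces polynomials,
$$\big|\mathbb E[\Gamma_I(k,Z_1)V_{t+1}(Y_1)]-C_t(k)\big|\le C2^{-\ell/2}.$$
Let $E_t=\max_{-1\le\ell\le L}2^{\ell/2}\sup_x\|\widehat V_t^\ell(x)-V_t(x)\|_{L^2}$, so that $E_T\le1$.

Condition on the lists of dates after $t$. The conditional mean of (2) telescopes to that of $\Gamma_I(k,Z_1)\widehat V^\ell_{t+1}(Y_1)$. Its $L^2$ distance from $C_t(k)$ is at most $C2^{-\ell/2}(E_{t+1}+1)$.

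The $h$-th term of (2) averages $2^{\ell-h}$ conditionally independent variables, each of $L^2$ norm at most $C2^{-h/2}E_{t+1}$. Its deviation from its conditional mean therefore has norm at most $C2^{-\ell/2}E_{t+1}$. The maximum over actions costs a factor $\sqrt A$. Hence $E_t\le C(L+1)(E_{t+1}+1)$, which proves the error bound.

Let $N_t(\ell)$ be the largest number of entries used to evaluate $\widehat V_t^\ell$ at one point. Formula (2) uses $\widehat V^h_{t+1}(Y_i)$ only when $i2^h\le2^\ell$. Thus $N_T=0$ and
$$N_t(\ell)\le A\Big(2^\ell+\sum_{h=0}^\ell2^{\ell-h}N_{t+1}(h)\Big).$$
Induction gives the count. ∎

Let $w_u=M_1^{2\kappa_u}$ under Assumption 1, and $w_u=(M_1/J)^u$ under Assumption 2.

**Lemma 2.** *If $2^L\le w_p$, all needed entries are available after $p$ sweeps.*

*Proof.* Every needed entry ends a chain of entries at consecutive dates, starting at date 0 and level $L$. An entry of level $\ell$ and index $i\le2^\ell$ is followed by an entry of a level $h\ge0$ with $i2^h\le2^\ell$. The list containing this next entry is determined by $h$, an action and $Y_i$. So each completion sweep supplies the first missing entry of every chain. A chain with $u$ unstocked entries is therefore available after $u+1$ sweeps.

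We claim that a final segment of a chain that starts at level $\ell$ and has $u\ge1$ unstocked entries satisfies $2^\ell>w_u$. Levels do not increase along a chain, so we may assume that the first entry of the segment is unstocked. Its index satisfies $i>M_1/J_\ell$. By induction on $u$, or by $i\le2^\ell$ when $u=1$,
$$2^\ell\ge i\,w_{u-1}>M_1w_{u-1}/J_\ell .$$
Under Assumption 2 the right side is $w_u$. Under Assumption 1 we get $2^{(1+\gamma)\ell}>M_1w_{u-1}=w_u^{1+\gamma}$, by (1). This proves the claim.

A chain with $p$ or more unstocked entries has a final segment with exactly $p$, which contradicts $2^L\le w_p$. ∎

#### A.1.2 Proof of the Main Result

Take the largest integer $L\ge0$ with $2^L\le\min\{w_p,\ M\Lambda^{-T-1},\ \rho^{-2}\}$. Omit the last term under Assumption 1 or when $\rho=0$. If no such $L$ exists, the estimate 0 already satisfies the claimed bound.

Stocking uses at most $T(L+1)M_1\le M/2$ calls. Completion uses at most $M/2$ calls, by Lemma 1. Lemmas 1 and 2 now give the upper bounds in Theorems 2 and 3, and that of Theorem 1 for $p<T$.

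If $p\ge T$, drop $w_p$ from the minimum, skip stocking, and generate the needed entries of date $t$ in sweep $t+1$. ∎

### A.2 A Family of Hard Models

In all models below the state is $(z,v)\in[0,1]^r\times\mathbb R$, and the reward is $\sin v$ at every date. Initially $v=0$. Unless stated otherwise, the post-action value is $z$ for every action, and a simulator returns a uniform $z$ together with $v=0$.

#### A.2.1 The Parametric Bound

Let the date-0 simulator return $v\sim N(\pm M^{-1/2},1)$. Both models have constant continuation functions and satisfy Assumption 3. Their values are $\pm e^{-1/2}\sin(M^{-1/2})$. The Kullback–Leibler divergence between the two transcripts is at most 2. Le Cam's two-point method gives risk at least $cM^{-1/2}$ in every class considered.

Set $\alpha=\Lambda^{-4p-4}$. If $J<\alpha^{-2}$, then $(J/M)^{p/2}\lessapprox M^{-1/2}$. For the sieve lower bounds we may therefore assume $J\ge\alpha^{-2}$.

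#### A.2.2 Construction

Designate $p+1$ consecutive dates as *layers* $0,\dots,p$. At layer $q$, divide $[0,1]^r$ into $2m_q$ equal dyadic cubes. Label them $(i,\varsigma)$, with $i\le m_q$ and $\varsigma=\pm1$, and call $i$ the *pair*. The sizes will always satisfy $m_q\le M$ and $2^{-r}\alpha m_1\le m_0\le m_1$. Put
$$n_0=0,\qquad n_q=\frac M{\alpha m_q}\ \ (q\ge1),\qquad d_1=\lceil\alpha^{-2}\rceil,\qquad d_q=\Big\lceil\frac{n_{q-1}}\alpha\Big\rceil\ \ (q\ge2),\qquad\sigma^2=\frac\alpha{n_p}.$$
Then $d_q\ge\alpha^{-2}$ and $\sigma\le\alpha$.

For the sieve classes let $\chi\equiv1$. For the smooth classes let $\chi:[0,1]^r\to[0,1]$ be a fixed smooth function that is supported in the interior and equals 1 at the centre. Put $\bar\chi=\int\chi$. Write $\chi_q(k)$ for the value of $\chi$ at the relative position of $k$ in its layer-$q$ cube.

Under the prior $\mathbb P_0$, the following objects are independent.

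- For $q=1,\dots,p$, *table $q$* has $m_{q-1}$ rows, each with $d_q$ slots. Its entries $\xi^q_{i,e}$ are independent and uniform on the signed coordinate vectors of $\mathbb R^{m_q}$.
- The vector $\theta\in\mathbb R^{m_p}$ is standard normal.

A call at layer $q$, at a point $k$ of the cube $(i,\varsigma)$, first draws a sign $\eta$ with mean $\chi_q(k)$.

- If $q<p$, it reads a uniformly chosen slot in row $i$ of table $q+1$. If that entry is $\varsigma'$ times the $j$-th coordinate vector, it returns $v=0$ and a uniform point $z$ of the layer-$(q+1)$ cube $(j,\varsigma\varsigma'\eta)$.
- If $q=p$, it returns a uniform $z$ and $v=\varsigma\eta(\sigma\theta_i+\varepsilon)$, with $\varepsilon$ standard normal.

Let $G_q$ be the $m_{q-1}\times m_q$ matrix with rows $d_q^{-1/2}\sum_e(\xi^q_{i,e})^\top$. On the cube $(i,\varsigma)$ of layer $q$, the continuation function equals $\varsigma\chi_q(k)\beta_{q,i}$, where
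$$\beta_p=e^{-1/2}\sin(\sigma\theta),\qquad\beta_{q-1}=\bar\chi\,d_q^{-1/2}G_q\beta_q ,$$
and the sine acts coordinatewise. Later continuation functions vanish.

Put $B_0=I$, $B_q=G_1\cdots G_q$, and $\zeta=\sigma^{-1}\sin(\sigma\theta)-\theta$. Then $|\zeta_j|\le\sigma^2|\theta_j|^3$, and for a deterministic number $\lambda$,
$$\beta_0=\lambda B_p(\theta+\zeta),\qquad\lambda\asymp\alpha^{p+1}\prod_{q=1}^p(m_q/M)^{1/2}.\tag{3}$$

**Lemma 3.** *Outside an event of $\mathbb P_0$-probability at most $e^{-c\Lambda^2}$, the following hold.*

*(i) If the pair at some layer is uniformly distributed, the post-action values at all later dates have density at most 4.*

*(ii) $\|\beta_q\|_\infty\le\alpha\Lambda\prod_{u=q}^p(m_u/M)^{1/2}$ for $q\ge1$.*

*Moreover, $\|\beta_{q-1}\|_\infty\le\|\beta_q\|_\infty$ always.*

*Proof.* (i) The number of slots of table $q$ that point to a given pair is binomial, with mean $m_{q-1}d_q/m_q\ge2^{-r}/\alpha\ge\Lambda^2$. By Chernoff's bound, all these counts are at most $1+1/(2p)$ times their means, with the stated probability. Each pair of a later layer $q$ is then visited with probability at most $e^{1/2}/m_q$. The post-action value is uniform within its cube, which has volume $1/(2m_q)$. Its density is thus at most $2e^{1/2}<4$. After layer $p$ it is uniform.

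(ii) With the stated probability $\|\theta\|_\infty\le\Lambda$, so $\|\beta_p\|_\infty\le\Lambda\sigma$. Given $\beta_q$, each coordinate of $\beta_{q-1}$ is an average of $d_q$ independent centred variables bounded by $\|\beta_q\|_\infty$. This proves the last assertion of the lemma. Hoeffding's inequality also gives $\|\beta_{q-1}\|_\infty\le\Lambda d_q^{-1/2}\|\beta_q\|_\infty$ with the stated probability. Multiply these bounds and use $\alpha\Lambda\le1$. ∎

For smooth $\chi$, the continuation function at layer $q$ is a sum of disjointly supported bumps. Its Hölder norm is at most
$$C\,m_q^{s/r}\,\|\beta_q\|_\infty.\tag{4}$$

#### A.2.3 What a Scheme Can Learn

Fix a $p$-sweep scheme, and let $\mathbb P_0$ also govern its run. For every row of every table, draw in advance the sequence of slots that successive calls will read. A slot of table $q$ is *exposed* if it occurs among the first $\lfloor n_{q-1}\rfloor$ terms of the sequence for its row. Each row has at most $\alpha d_q$ exposed slots.

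Let $\tau_0$ be the start of the run. For $q\ge1$, let $\tau_q$ be the moment just before the first call that either belongs to sweep $q$ and has a date earlier than layer $q$, or belongs to a later sweep. If there is no such call, let $\tau_q$ be the end of the run. Then $\tau_0\le\dots\le\tau_p$.

Let $S_q$ be the set of pairs of layer $q$ called more than $n_q$ times before $\tau_q$. Then $S_0=\emptyset$ and $|S_q|\le\alpha m_q$. A slot of table $q$ is *hidden* if it is not exposed and its row lies outside $S_{q-1}$. We write $\Pi_S$ for the coordinate projection onto $S$.

We use two kinds of $\sigma$-fields.

- $\mathcal F_q$ is generated by all underlying randomness other than table $q$, together with the entries of table $q$ that are exposed or are read before $\tau_q$.
- $\mathcal G$ is generated by all tables, the slot sequences, the seed, the signs $\eta$, and the complete transcript.

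**Lemma 4.** *Under $\mathbb P_0$:*

*(i) $B_{q-1}$, $S_{q-1}$ and $S_q$ are $\mathcal F_q$-measurable. Given $\mathcal F_q$, the entries of table $q$ that it does not reveal are independent and uniform. They include all entries in hidden slots.*

*(ii) Given $\mathcal G$, the $\theta_j$ are independent and normal, with variance at least $1/2$ for $j\notin S_p$.*

*Proof.* (i) Fix all underlying randomness other than table $q$. The run up to $\tau_q$ is then a deterministic procedure that inspects entries of this table one at a time. It is determined by the entries it inspects. This gives the measurability, and the other entries retain their product law.

A call between $\tau_{q-1}$ and $\tau_q$ belongs either to sweep $q-1$, at a date before layer $q-1$, or to sweep $q$, at layer $q$ or later. In neither case is it at layer $q-1$, the only layer that reads table $q$. A row outside $S_{q-1}$ has therefore been called at most $n_{q-1}$ times before $\tau_q$. Only its exposed slots can have been read.

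(ii) The choice of each call depends only on the past and the seed. So the likelihood of $\theta$ is the product of the normal likelihoods of the layer-$p$ answers. A pair called $n$ times has posterior variance $(1+n\sigma^2)^{-1}$. There are only $p$ sweeps, so layer $p$ is never called after $\tau_p$. For $j\notin S_p$ this gives $n\sigma^2\le\alpha$. ∎

### A.3 Proof of the Lower Bounds in Theorems 1 and 2

Let $p<T$, and place layer $q$ at date $q$. Take $m_0=m_1$, and start at the centre of the cube $(1,+1)$. Let $b_q$ be the first row of $B_q$. By (3), $V_0=\lambda b_p(\theta+\zeta)$.

*Step 1: the Bayes risk.* Given $\mathcal F_q$, the vector $b_q\Pi_{S_q^c}$ is a fixed vector plus a sum of independent centred vectors. A hidden slot in row $i$ contributes $b_{q-1,i}^2|S_q^c|/(d_qm_q)$ to its expected squared norm. Each row outside $S_{q-1}$ has at least $(1-\alpha)d_q$ hidden slots. Hence
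$$\mathbb E_0\big[\|b_q\Pi_{S_q^c}\|^2\,\big|\,\mathcal F_q\big]\ge(1-\alpha)^2\,\|b_{q-1}\Pi_{S_{q-1}^c}\|^2 .$$
Both $\widehat V$ and $b_p$ are $\mathcal G$-measurable. Lemma 4(ii) therefore gives
$$\mathbb E_0(\widehat V/\lambda-b_p\theta)^2\ge\tfrac12\,\mathbb E_0\|b_p\Pi_{S_p^c}\|^2\ge\tfrac12(1-\alpha)^{2p}.$$

The $\zeta_j$ are independent, centred and independent of the tables, and $\mathbb E_0\|b_p\|^2=1$. Thus $\mathbb E_0(b_p\zeta)^2=O(\sigma^4)$, and $\mathbb E_0(\widehat V-V_0)^2\ge\lambda^2/4$.

We may clip $\widehat V$ to $[-1,1]$. The exceptional event of Lemma 3 then contributes at most $4e^{-c\Lambda^2}=o(\lambda^2)$. So some model satisfying the conclusions of Lemma 3 has risk at least $\lambda/3$. This model satisfies Assumption 3(1).

*Step 2: the sieve class.* Take $\chi\equiv1$ and $2m_q=J$ for all $q$. The model lies in $\mathcal M_{J,0}$, and (3) gives $\lambda\approx(J/M)^{p/2}$.

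*Step 3: the smooth class.* Put $W_u=M^{2\kappa_u}$. By (1), $W_u^\gamma/M=W_{u-1}/W_u\le1$. For $q\ge1$, let $2m_q$ be the largest power of $2^r$ not exceeding $W_{p+1-q}^\gamma$. The product in Lemma 3(ii) telescopes:
$$\prod_{u=q}^p(m_u/M)^{1/2}\asymp W_{p+1-q}^{-1/2}\asymp m_q^{-s/r}.$$
By Lemma 3 and (4), every continuation function has Hölder norm $O(\alpha\Lambda)=o(1)$. The model therefore lies in $\mathcal M_s$, and $\lambda\approx W_p^{-1/2}=M^{-\kappa_p}$.

Together with A.2.1, this proves both lower bounds. ∎

### A.4 Proof of the Lower Bounds in Theorem 3

Place layer $q$ at date $q+1$, which is possible since $p\le T-2$. Take $m_q=m:=J/2$ for $q\ge1$. Take $m_0=N$, where $2N$ is the largest power of $2^r$ not exceeding $\alpha J$. For the smooth class, choose $J\asymp M^{r/(2s+r)}$.

The date-0 simulator returns a uniform $z$. At date 1, action 2 translates $z$ to the other cube of its pair, and the other actions leave it in place. The optimal action selects the sign, so by (3),
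$$V_0=\bar\chi\lambda\,N^{-1}\|B_p(\theta+\zeta)\|_1.\tag{5}$$
Under every policy, the pair at date 1 is uniform and the post-action density is at most 2. Lemma 3(i) therefore gives both parts of Assumption 3.

#### A.4.1 Preliminary

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). If the $Q_e$ are independent centred $D_1\times D_2$ matrices with $\|Q_e\|\le b$, then
$$\mathbb E\Big\|\sum_eQ_e\Big\|\le\sqrt{2\mathsf v\log(D_1+D_2)}+\tfrac b3\log(D_1+D_2),$$
where $\mathsf v$ is the larger of $\|\sum_e\mathbb EQ_eQ_e^\top\|$ and $\|\sum_e\mathbb EQ_e^\top Q_e\|$.

**Lemma 5.** *Under $\mathbb P_0$, both $\|B_p\Pi_{S_p}\|$ and $\|B_pB_p^\top-I_N\|$ are $O_{\mathbb P}(\Lambda^{-2})$.*

*Proof.* Let $G'$ be the part of $G_q$ contributed by a fixed set of at most $\mu d_q$ slots in each row. Let $B$ and $F$ be fixed matrices of rank at most $R$, with all dimensions at most $m$. Then $BG'F$ is the sum over those slots of the matrices
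$$Q_{i,e}=d_q^{-1/2}B_{\cdot i}(\xi_{i,e}^q)^\top F .$$
Each has norm at most $\alpha\|B\|\|F\|$. Writing $\|\cdot\|_{\rm F}$ for the Frobenius norm, we have
$$\sum\mathbb EQ_{i,e}Q_{i,e}^\top\preceq\frac{\mu\|F\|_{\rm F}^2}mBB^\top,\qquad\sum\mathbb EQ_{i,e}^\top Q_{i,e}\preceq\frac{\mu\|B\|_{\rm F}^2}mF^\top F .$$
Consequently,
$$\mathbb E\|BG'F\|\le C\Lambda\|B\|\|F\|\big(\sqrt{\mu R/m}+\alpha\big).\tag{6}$$

Let $G_q^{\rm exp}$ and $G_q^{\rm hid}$ be the contributions of the exposed and the hidden slots. The exposed slots are chosen independently of the table. Taking identity matrices in (6) gives $\mathbb E\|G_q\|\le C\Lambda$ and $\mathbb E\|G_q^{\rm exp}\|\le C\Lambda\sqrt\alpha$. In particular $\|B_q\|=O_{\mathbb P}(\Lambda^q)$.

Since $G_q=\Pi_{S_{q-1}}G_q+\Pi_{S_{q-1}^c}G_q^{\rm exp}+G_q^{\rm hid}$,
$$\|B_q\Pi_{S_q}\|\le\|B_{q-1}\Pi_{S_{q-1}}\|\,\|G_q\|+\|B_{q-1}\|\,\|G_q^{\rm exp}\|+\|B_{q-1}G_q^{\rm hid}\Pi_{S_q}\| .$$
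By Lemma 4(i), (6) applies to the last term conditionally on $\mathcal F_q$, with $\mu=1$ and $R=\alpha m$. Induction from $S_0=\emptyset$ yields $\|B_q\Pi_{S_q}\|=O_{\mathbb P}(\Lambda^q\sqrt\alpha)$. This proves the first assertion.

For the second, condition only on $B=B_{q-1}$, take $F=I$, and index all slots by $e$. Then $B_q=\sum_eQ_e$, and $\sum_eQ_eQ_e^\top=BB^\top$ exactly. We use the standard decoupling argument. If $\mathcal I$ is a uniformly random set of slots, then
$$B_qB_q^\top-BB^\top=4\,\mathbb E_{\mathcal I}\Big(\sum_{e\in\mathcal I}Q_e\Big)\Big(\sum_{e\notin\mathcal I}Q_e\Big)^{\top}.$$
For fixed $\mathcal I$ the two factors are independent. Replace the second by an independent copy, and restore the missing centred terms of both sums by Jensen's inequality. With $\widetilde G_q$ an independent copy of $G_q$, this gives
$$\mathbb E\|B_qB_q^\top-BB^\top\|\le4\,\mathbb E\|BG_q(B\widetilde G_q)^\top\|\le C\Lambda^2\sqrt\alpha\,\|B\|^2 .$$
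The last step uses (6) with $F=(B\widetilde G_q)^\top$ and $R=N\le\alpha m$. Summing over $q$ gives $\|B_pB_p^\top-I_N\|=O_{\mathbb P}(\Lambda^{2p}\sqrt\alpha)=O_{\mathbb P}(\Lambda^{-2})$. ∎

#### A.4.2 Proof of the Main Result

Let $\Sigma=B_pB_p^\top$ and $U=\Sigma^{-1/2}B_p$. If $\Sigma$ is singular, let $U$ be any fixed $N\times m$ matrix with orthonormal rows. Put $y=U\theta$ and $\omega=4\sqrt\Lambda$. Under $\mathbb P_0$, given the tables, $y$ is standard normal. Define $\mathbb P_1$ by
$$\frac{d\mathbb P_1}{d\mathbb P_0}=D:=\prod_{i=1}^N\frac{1+\cos(\omega y_i)}{1+e^{-\omega^2/2}} .$$
The density $D$ depends only on the model, so $\mathbb P_1$ describes the same scheme under a second prior. Its conditional mean given the tables is 1, so the law of the tables is unchanged.

*Step 1: the priors cannot be distinguished.* Let $\mathcal E=\{\|U\Pi_{S_p}\|^2\le1/2\}\in\mathcal G$. By Lemma 5, $\mathbb P_0(\mathcal E)\to1$. On $\mathcal E$, Lemma 4(ii) shows that the $\mathbb P_0$-law of $y$ given $\mathcal G$ is normal, with covariance at least
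$$\tfrac12U(I-\Pi_{S_p})U^\top\succeq\tfrac14I_N .$$
It is therefore the law of $y'+g/2$, where $g$ is standard normal and independent of $y'$. Integrating over $g$ replaces each $\cos(\omega y_i)$ by $M^{-2}\cos(\omega y_i')$. Hence, on $\mathcal E$,
$$\mathbb E_0[D\mid\mathcal G]=(1+O(M^{-2}))^N=1+o(1).$$
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ on $\mathcal G$ equals $\mathbb E_0(1-\mathbb E_0[D\mid\mathcal G])_+$, which is $o(1)$.

*Step 2: the values are separated.* Let $\phi$ be the standard normal density. Under either prior, given the tables, the $y_i$ are independent with a common symmetric density bounded by $2\phi$. The component of $\theta$ orthogonal to the rows of $U$ is standard normal and independent of $y$. So each $\theta_j$ is sub-Gaussian with an absolute constant, and $\|\zeta\|=O_{\mathbb P}(\sigma^2\sqrt m)$.

The bound on $\Sigma$ in Lemma 5 concerns only the tables, so it holds under both priors. Since $B_p\theta=\Sigma^{1/2}y$ when $\Sigma$ is invertible, under both priors
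$$N^{-1}\|B_p(\theta+\zeta)-y\|_1\le N^{-1/2}\big(\|\Sigma^{1/2}-I\|\,\|y\|+\|B_p\|\,\|\zeta\|\big)=O_{\mathbb P}(\Lambda^{-2}).$$
Also $N\ge c/\alpha$, so $N^{-1}\|y\|_1$ is within $O_{\mathbb P}(\sqrt\alpha)$ of its mean. By (5), under $\mathbb P_h$ for $h=0,1$,
$$V_0=\bar\chi\lambda\big(\mathbb E_h|y_1|+O_{\mathbb P}(\Lambda^{-2})\big).$$
Two integrations by parts on $(0,\infty)$ and the Riemann–Lebesgue lemma give
$$\int|u|\cos(\omega u)\phi(u)\,du=-2\omega^{-2}\big(\phi(0)+o(1)\big).$$
Therefore $\mathbb E_0|y_1|-\mathbb E_1|y_1|\ge c/\Lambda$.

*Step 3: the models lie in the class.* Coverage depends only on the tables, so it holds with probability $1-o(1)$ under both priors. For $\chi\equiv1$ the model always lies in $\mathcal M_{J,0}$.

In the smooth case, $\|\theta\|_\infty\le\Lambda$ with probability $1-o(1)$ under both priors. On that event
$$\|\beta_q\|_\infty\le\Lambda\sigma\le\alpha\Lambda\sqrt{J/M}=o(J^{-s/r})$$
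for every $q$. By (4), the continuation functions of all layers have Hölder norm $o(1)$. So does the constant function $C_0\equiv V_0$.

By Steps 1 and 2, under one of the priors $|\widehat V-V_0|\ge c\lambda/\Lambda$ with probability at least $1/2-o(1)$. By Step 3, some model in the required class has risk at least $c\lambda/\Lambda$. Finally $\lambda\approx(J/M)^{p/2}$, which is of order $M^{-ps/(2s+r)}$ in the smooth case. Together with A.2.1, this completes the proof. ∎

### A.5 Proof of Corollary 2

Let $\psi(k)=c\sum_{i\le r}(k_i+k_i^2)$, with $c>0$ so small that $\psi$ has Hölder norm at most $1/2$. In the hard models, halve the rewards and append the previous post-action value to the state. Add $\psi(X_{(t-1)^+})-\psi(X_{t^+})$ to the reward at date $t$, omitting the first term at $t=0$ and the second at $t=T$.

The rewards remain in $[-1,1]$, coverage is unchanged, and the calls reveal nothing new. The added terms telescope, so $V_0$ becomes $V_0/2$ and each $C_t$ becomes $\psi+C_t/2$.

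In A.2.1, A.3 and A.4, the functions $C_t$ have Hölder norm $o(1)$. For $s\ge1$ their Lipschitz constants are $o(1)$, so $\psi+C_t/2$ is increasing in each coordinate. For $s\ge2$ their gradients also have Lipschitz constants $o(1)$, so $\psi+C_t/2$ is convex. ∎
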